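# On the Controllability of Temporal Continuous-Time Linear Networks with Limited Preview: A Generic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural controllability tests for temporal continuous-time networks assume that the controller knows from the outset how long every subsystem will last. This paper studies steering to the origin when the durations are announced in chronological order, each no later than the start of its subsystem. For arbitrary directed subsystems with independent generic weights and a self-loop at every node, we determine the controllable subspace for every announcement schedule. It is a coordinate subspace, computed by a backward sweep with one maximum flow per subsystem. In this setting, withholding a duration costs as much as withholding it together with all the weights of its subsystem. Without the self-loop assumption, verifying structural controllability with a given preview is PSPACE-complete, even for acyclic subsystems. Finally, for networks with self-loops that satisfy an expansion condition, we show that control is possible only if one preview window, extended by a mixing time, reaches nearly the full dimension by itself.

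## 1. Introduction

In a temporal network, the wiring is replaced from time to time by the next member of an ordered list of static networks, called subsystems. Contact networks and mobile communication networks are typical examples. Li et al. [1] found that such networks can be controlled sooner, and with far less energy, than their static aggregates. The inputs that achieve this are computed in advance, so the input applied during the first subsystem depends on the durations of the later ones. In practice, a controller may know which links will appear without knowing how long they will last.

Structural control theory, initiated by Lin [2] and applied to large networks in [3], decides controllability from zero patterns alone. For temporal networks in discrete time, the answer is given by disjoint time-respecting paths [4]. Continuous time was studied by Hou, Li and Chen [5] and by Zhang, Xia and Wang [6]. The latter authors proved that controllability is generic in the durations as well as in the weights. They also gave graph-theoretic bounds on the reachable dimension, and showed that computing it is at least as hard as verifying structural target controllability. Their genericity theorem allows one to *certify* controllability without knowing the durations. It leaves open whether one can *steer* the network without knowing them.

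Uncertain switching has been considered in other settings. De Lellis et al. [7] pointed out that uncertainty about the future can undo the energy advantage of temporal networks. Algebraic and Riccati-type conditions are known for null controllability under Markovian switching [8, 9]. Jungers, D'Innocenzo and Di Benedetto [10] studied controllability with look-ahead for systems with switching delays. These works concern numerically given matrices. To our knowledge, no graph criterion is known for temporal networks with a limited preview of the durations, and neither is the complexity of the problem.

This paper addresses both questions. The order and the patterns of the subsystems are known, and the durations are announced according to a schedule. The contributions are as follows.

- Firstly, for arbitrary matrices, each initial state either can be steered to the origin for almost all durations, or cannot be steered there even approximately in mean square (Proposition 1).
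- Secondly, verifying structural controllability with a given preview is PSPACE-complete (Theorem 1). Unless P = PSPACE, no polynomial-time criterion covers all patterns.
- Thirdly, suppose that every node has a free self-loop, which is the usual model of nodes with their own dynamics [11]. For arbitrary digraphs, inputs and schedules, we give an exact polynomial-time graph description of the generic controllable subspace (Theorem 2). This is the main result.
- Finally, under the same assumption and an expansion condition, a long horizon cannot compensate for a short preview (Theorem 3). For a single-input square grid on $n$ nodes whose four matchings are activated in rotation, the preview needed is of order $n$, however long the horizon.

Section 2 describes the model, and Section 3 establishes the basic algebraic and generic properties. Section 4 proves the hardness result. Section 5 gives the graph criterion, and Section 6 applies it to the length of the preview. Section 7 concludes.

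**Notations:** $V=\{1,\dots,n\}$. For $S\subseteq V$, $\mathbb R^S$ is the subspace of vectors in $\mathbb R^n$ that vanish outside $S$. The submatrix of $M$ with rows $K$ and columns $J$ is $M[K,J]$, and $M[K,:]$ keeps all columns. We write $h_{\le j}=(h_1,\dots,h_j)$, and similarly $h_{<j}$. "Almost all" refers to Lebesgue measure. We repeatedly use the fact that a real-analytic function on a connected open set is nonzero almost everywhere if it is nonzero at one point.

## 2. Model and definitions

Consider the temporal network
$$\dot x(t)=A_ix(t)+B_iu(t),\qquad t\in[t_{i-1},t_i),\quad i=1,\dots,N, \tag{1}$$
with $x(t)\in\mathbb R^n$. The duration $h_i=t_i-t_{i-1}$ lies in a nonempty bounded open interval $\mathcal I_i\subset(0,\infty)$ and is not chosen by the controller.

**Definition 1 (Schedule).** A *schedule* is a nondecreasing map $r:\{1,\dots,N\}\to\{1,\dots,N\}$ with $r(j)\le j$. The duration $h_j$ is announced at the start of subsystem $r(j)$. The schedule $r(j)=\max\{1,j-L\}$ is called *preview $L$*, and $r\equiv1$ is called *full preview*.

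During subsystem $i$ the controller knows $h_{\le\kappa(i)}$, where $\kappa(i)=\max\{j:r(j)\le i\}\ge i$. In particular it knows $h_i$, so it can add any vector of $\langle A_i|B_i\rangle=\operatorname{Im}C_i$ to the state, where $C_i=[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$. With $x_i=x(t_i)$, system (1) becomes
$$x_i=e^{A_ih_i}x_{i-1}+C_iw_i. \tag{2}$$

**Definition 2 (Controllability under a schedule).** A *strategy* for an initial state $x_0$ is a family of Borel functions $w_i(h_{\le\kappa(i)})$. The set $\Theta_r$ consists of all $x_0$ for which some strategy gives $x_N=0$ for almost all $h\in\prod_i\mathcal I_i$. The network is *$r$-controllable* if $\Theta_r=\mathbb R^n$.

This definition includes state feedback, since the current state is determined by $x_0$ and the announced durations. With full preview, it reduces to controllability for almost all durations, as studied in [6].

**Remark 1.** We use the origin as the target because reachability of arbitrary targets degenerates. Suppose that subsystems $r(N),\dots,N$ are not reachable on their own for any durations. Given $h_{<N}$, some row $\eta\ne0$ annihilates both $C_N$ and the effect of $w_{r(N)},\dots,w_{N-1}$ on $x_{N-1}$. Then $\eta e^{-A_Nh_N}x_N$ does not depend on $h_N$. If every target could be reached, we would get $\eta A_N=0$. So when $A_N$ is invertible, only the last window matters for reachability.

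## 3. Algebraic analysis and genericity

Put $\Psi_i(h)=e^{-A_1h_1}\cdots e^{-A_ih_i}C_i$. By (2), $x_N=0$ if and only if $x_0+\sum_i\Psi_iw_i=0$.

We use a scenario tree, as in stochastic programming. A *grid* consists of $n$ values $\hat h_{j1},\dots,\hat h_{jn}$ for each duration $h_j$. For $\sigma\in\{1,\dots,n\}^N$, let $h^\sigma=(\hat h_{1\sigma_1},\dots,\hat h_{N\sigma_N})$. The *scenario system* is the finite linear system
$$x_0+\sum_{i=1}^N\Psi_i(h^\sigma)\,w_{i,\sigma_1\dots\sigma_{\kappa(i)}}=0\qquad\text{for all }\sigma. \tag{3}$$

**Proposition 1.** *For arbitrary real matrices $(A_i,B_i)$ and any schedule $r$, the set $\Theta_r$ is a subspace that does not depend on the intervals $\mathcal I_i$. For almost all grids, it is the set of $x_0$ for which (3) is solvable. If $x_0\notin\Theta_r$, then every strategy has $x_N\ne0$ for almost all $h$, and the infimum of $\int\|x_N\|^2dh$ over all strategies is positive.*

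**Proof.** Let $D_j=\sum_{i:\kappa(i)=j}\operatorname{Im}\Psi_i$, which depends only on $h_{\le j}$. We construct subspaces $S_j=\ker P_j(h_{\le j})$, with $P_j$ analytic on $\mathbb R^j$, starting from $P_N=I$.

Given $P_j$, linear algebra over the fraction field of the analytic functions yields an analytic matrix $Q_j$ with $\ker Q_j=S_j+D_j$ almost everywhere. Fix $h_{<j}$ and let $K=\bigcap_{s\in\mathbb R}\ker Q_j(h_{<j},s)$. If $y\notin K$, then $Q_j(h_{<j},s)y\ne0$ for almost all $s$. Hence each new generic value of $s$ lowers the dimension of a partial intersection until $K$ is reached, and
$$K=\bigcap_{l=1}^n\ker Q_j(h_{<j},s_l)\quad\text{for almost all }(s_1,\dots,s_n).$$
By Fubini's theorem, one tuple works for almost all $h_{<j}$. Stack the corresponding $n$ matrices to obtain $P_{j-1}$. Then, for almost all $h_{<j}$:

(a) if $y\in S_{j-1}$, then $y\in S_j+D_j$ for almost all $h_j$;

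(b) if $y\notin S_{j-1}$, then $y\notin S_j+D_j$ for almost all $h_j$;

(c) $S_{j-1}=\bigcap_l(S_j+D_j)(h_{<j},s_l)$ for almost all $(s_1,\dots,s_n)$.

For a strategy, put $y_j=x_0+\sum_{\kappa(i)\le j}\Psi_iw_i$. This vector depends only on $h_{\le j}$, and $y_j-y_{j-1}$ can be any vector of $D_j$. If $x_0\in S_0$, then by (a) we can keep $y_j\in S_j$ almost everywhere, making Borel choices with pseudoinverses. If $x_0\notin S_0$, then by (b) every strategy has $y_j\notin S_j$ almost everywhere. Since $S_N=\{0\}$, we obtain $\Theta_r=S_0$, together with the assertion that $x_N\neq0$ almost everywhere. The same induction on the scenario tree, using (c), proves the statement about (3).

Finally, let $x_0\notin\Theta_r$. Let $\delta(\hat h)$ be the minimum of $n^{-N}\sum_\sigma\|x_N(h^\sigma)\|^2$ over the unknowns of (3). This least-squares minimum is attained, so it is positive for almost all grids. Draw the $\hat h_{jl}$ independently and uniformly from $\mathcal I_j$. Each $h^\sigma$ is then uniform on $\prod_j\mathcal I_j$, so every strategy satisfies $\mathbb E\|x_N\|^2\ge\mathbb E\,\delta>0$. ∎

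From now on the $(A_i,B_i)$ are *structured*: each entry is either a fixed zero or a free weight. As in [6], all weights are independent, including those of different subsystems.

**Proposition 2.** *The dimension of $\Theta_r$ is the same for almost all weights.*

**Proof.** Write (3) as $Ex_0+Mw=0$. For each choice of weights and almost all grids,
$$\dim\Theta_r=n+\operatorname{rank}M-\operatorname{rank}[M,E]. \tag{4}$$
Both matrices are analytic in the weights and the grid, so their ranks are constant almost everywhere. Fubini's theorem gives the claim. ∎

**Definition 3.** The network is *structurally $r$-controllable* if it is $r$-controllable for almost all weights.

In contrast with the classical theory, one controllable realization is not enough. Take $n=2$, $N=3$ and preview $0$. Let subsystem 1 actuate node 1, let subsystem 2 consist of the edge $2\to1$, and let subsystem 3 actuate node 2. This network is controllable when the edge has weight zero. Otherwise the edge adds a multiple of $h_2$ to node 1, which the first input cannot anticipate.

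## 4. Verifying structural controllability with preview is PSPACE-complete

**Theorem 1.** *Given the patterns and $L$, deciding structural controllability with preview $L$ is PSPACE-complete. It remains so when every subsystem digraph is acyclic and every input actuates a single node. The same holds for numerically given rational matrices.*

The reduction passes through the following problem.

**Definition 4 (Linear game).** A *linear game* has real parameters $g_1,\dots,g_m$, called *coins*, each ranging over a nonempty open interval. It has finitely many variables, one of which, $u_*$, is a prescribed nonzero constant. Every other variable has a *stage* $k\in\{0,\dots,m\}$ and must be chosen as a Borel function of $g_1,\dots,g_k$. Each equation is of one of two kinds:

- a *sum*, stating that at most three distinct variables add up to zero;
- a *product* $v=g_ku$, with distinct variables $u$ and $v$.

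The game is *won* if all equations can be satisfied for almost all coins.

**Lemma 1.** *From a quantified Boolean formula one can construct, in polynomial time, a linear game that is won if and only if the formula is true. This holds for all coin intervals and all $u_*\ne0$.*

The proof, given in Appendix A, adapts the interactive protocol of Shamir [12] and Shen [13]. A version of that protocol whose checks are affine in the prover's messages also appears in [14].

The remaining difficulty is that a zero pattern cannot prescribe any coefficient. We therefore rewrite the game so that unknown coefficients can be scaled away. The rewriting uses incidences between pairs and triples; a related encoding of linear equations appears in [15].

**Proof of Theorem 1.** Membership in PSPACE is proved in Appendix B. For hardness, we construct a network from the game of Lemma 1. For *every* choice of nonzero weights, it will be controllable with preview $L=m+1$ exactly when the formula is true. This proves both the structural and the numerical statements.

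*Step 1: a normal form.* We use an alphabet with two special letters $s,t$. Unknowns $u_\mu$ are attached to certain unordered pairs $\mu$ of letters, and each such pair has a *type* in $\{0,\dots,m\}$. A triple is a multiset of three letters.

A pair $\mu$ of type $0$ contributes $u_\mu$ to the triple $\mu a$ for every letter $a$. A pair of type $k\ge1$ contributes $u_\mu$ to $\mu s$ and $g_ku_\mu$ to $\mu t$. Certain triples are *live*, and the contributions to each live triple must add up to zero.

The game is translated as follows. Pairs have type $0$ and stage $m$ unless stated otherwise.

1. For each variable, take two new letters $p,q$. The pair $pq$ represents the variable and has its stage. The pair representing $u_*$ is a prescribed constant.
2. For each sum, take new letters $a,b,c$. Use one of the pairs $ab,bc,ca$ for each summand, and make $abc$ live.
3. For each product $v=g_ku$, take new letters $a,b$. Use $as$ for $u$ and $bt$ for $v$, add the pair $ab$ with type $k$, and make $abs$ and $abt$ live. The two equations are $u_{as}+u_{ab}=0$ and $u_{bt}+g_ku_{ab}=0$, which give $u_{bt}=g_ku_{as}$.
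4. Suppose an occurrence of a variable received the pair $ae$ in item 2 or 3, with $a$ the letter written first there. Let $pq$ be the pair of that variable. Add the pair $qa$, and make $pqa$ and $qae$ live. This gives $u_{ae}=-u_{qa}=u_{pq}$.

The variables in each equation are distinct, so no live triple receives any other contribution. The new system is therefore equivalent to the game.

Now distort the coefficients by arbitrary nonzero constants. Let a pair of type $0$ contribute $\gamma_\mu c_au_\mu$ to $\mu a$. Let a pair of type $k$ contribute $\gamma_\mu c_k'u_\mu$ to $\mu s$ and $\gamma_\mu c_k''g_ku_\mu$ to $\mu t$.

Divide the equation of each triple $\nu$ by $\prod_{a\in\nu}c_a$. Take as new unknowns $\gamma_\mu u_\mu/\prod_{a\in\mu}c_a$, with an additional factor $c_k'/c_s$ for type $k\geq1$. Take as new coins $g_kc_k''c_s/(c_k'c_t)$. This restores the undistorted system. Only the coin intervals and the value of $u_*$ have changed, so by Lemma 1 the outcome is the same.

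*Step 2: the core network.* Assign positive integers $\delta(a)$ to the letters, and extend $\delta$ additively to pairs and triples. Choose them so that distinct triples have distinct values; distinct pairs then do too. A greedy choice gives polynomially bounded integers, since $k$ chosen values exclude only $O(k^5)$ candidates for the next one. Put $\Delta=3\max_a\delta(a)$.

Form an acyclic digraph $G^*$ from nodes $o_0,\dots,o_m$, sinks $y_0,\dots,y_m$, and the following otherwise disjoint directed paths.

- For each type $k$, a path of length $\Delta$ ends in $o_k$. A pair $\mu$ of type $k$ is *stored* at the node at distance $\delta(\mu)$ from $o_k$.
- For each letter $a$, a path of length $\delta(a)$ leads from $o_0$ to $y_0$.
- For each $k\ge1$, a path of length $\delta(s)$ leads from $o_k$ to $y_0$, and a path of length $\delta(t)$ leads from $o_k$ to $y_k$.
- One more path of length $\Delta$ ends in $y_0$. Its node at distance $\ell\ge1$ from $y_0$ is a *slack node* unless $\ell=\delta(\nu)$ for a live triple $\nu$.

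The core network has the following subsystems.

| Subsystem | Edges | Actuated nodes |
|---|---|---|
| $k+1$, for $0\le k\le m$ | none | those storing unknowns of stage $k$; for $k=m$, also the slack nodes |
| $m+2$ | none | $y_1,\dots,y_m$ |
| $m+2+k$, for $1\le k\le m$ (duration $g_k$) | $y_k\to y_0$ | none |
| $2m+3$ (duration $z$) | $G^*$ | none |
| $2m+4$ | none | all except $y_0,\dots,y_m$ |

With preview $m+1$, subsystem $k+1$ knows the coins $g_1,\dots,g_k$ and no later ones. Subsystem $m+2$ is the first to know $z$. The other durations have no effect on (2), so by Fubini's theorem they may be fixed.

Start from the unit vector $e_*$ at the node storing $u_*$. Let $\eta_k$ be the value written into $y_k$ by subsystem $m+2$, and let $\omega_k$ be the weight of $y_k\to y_0$. During subsystem $2m+3$, a value $u$ contributes $u\,w(P)z^\ell/\ell!$ along each path $P$ of length $\ell$, where $w(P)$ is the product of its weights. The final values at the sinks are therefore
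$$y_k=\eta_k+F_k(z)\quad(k\ge1),\qquad y_0=\sum_{k\ge1}\omega_kg_k\eta_k+F_0(z),$$
where the coefficients of the polynomials $F_k$ were fixed before $z$ was announced.

The controller can and must choose $\eta_k=-F_k(z)$. It then succeeds exactly when all coefficients of $F_0-\sum_k\omega_kg_kF_k$ vanish. The slack nodes cancel every coefficient except those of degree $\delta(\nu)$ with $\nu$ live. Up to the factor $1/\delta(\nu)!$, such a coefficient is the distorted equation of $\nu$ from Step 1. Here $\gamma_\mu$ is the weight of the path from the node storing $\mu$ to its node $o_k$, and $c_a,c_k',c_k''$ come from the subsequent paths and from $-\omega_k$.

Hence $e_*$ lies in the controllable subspace $\Theta^{\rm core}$ of the core exactly when the formula is true.

*Step 3: from one initial state to all.* Add a node $v_0$ that is actuated only in the last subsystem, so that $e_{v_0}\in\Theta^{\rm core}$. Place $L+2$ subsystems before the core. The first has no edges and actuates all nodes except $v_0$. The next $L$ have neither edges nor inputs. The last has no inputs and one edge, of weight $\omega$, from $v_0$ to the node storing $u_*$. Its duration $h$ is unknown to the first subsystem.

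If $v_0$ has initial value $\theta$, the core starts from
$$x'+\theta\omega h\,e_*+\theta e_{v_0},$$
where the controller chooses $x'\in\mathbb R^{V\setminus\{v_0\}}$ without knowing $h$. If $e_*\in\Theta^{\rm core}$, the choice $x'=0$ succeeds for every initial state. Conversely, success with $\theta=1$ puts this vector in $\Theta^{\rm core}$ for almost all $h$. Subtracting two such vectors gives $e_*\in\Theta^{\rm core}$. ∎

## 5. Graph-theoretic characterization of $\Theta_r$

In the rest of the paper, every node has its own dynamics.

**Assumption 1.** All diagonal entries of every $A_i$ are free weights.

The off-diagonal patterns and the patterns of the $B_i$ are arbitrary.

### 5.1 The backward sweep

The digraph $G_i$ has an edge $u\to v$ when $A_i(v,u)$ is free. Write $u\leadsto_iv$ if $G_i$ has a path from $u$ to $v$, possibly of length zero. For sets, $J\leadsto_iK$ means that there is a bijection $\pi:J\to K$ with $u\leadsto_i\pi(u)$ for all $u\in J$.

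Let $U_i$ be the set of nodes reachable from the inputs in subsystem $i$. Clearly $\langle A_i|B_i\rangle\subseteq\mathbb R^{U_i}$. All nodes of $U_i$ are input-reachable and have self-loops, so Lin's theorem, in its multi-input form [2, 16], gives equality for almost all weights. The reachable subspace of subsystems $a,\dots,j$ is thus generically
$$\Omega_{a,j}=e^{A_jh_j}\Omega_{a,j-1}+\mathbb R^{U_j},\qquad\Omega_{a,a-1}=\{0\}. \tag{5}$$
We take (5) as the definition of $\Omega_{a,j}$ for all weights.

The *layered graph* $H$ has vertices $(v,i)$ for $v\in V$ and $0\le i\le N$. It has an edge $(u,i-1)\to(v,i)$ whenever $u\leadsto_iv$. These are the edges that join consecutive subsystems in the cascaded dynamic graph of [6]. A set $K\subseteq V$ is *$[a,j]$-linkable* if $H$ has $|K|$ vertex-disjoint paths from $\bigcup_{i=a}^j(U_i\times\{i\})$ to $K\times\{j\}$. Paths of length zero are allowed.

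**Algorithm 1 (Backward sweep).** Set $Z_N=V$. For $j=N,\dots,1$:

1. Let $T_j$ consist of the nodes of $Z_j$ that are omitted by at least one $[r(j),j]$-linkable subset of $Z_j$ of maximum size.
2. Let $Z_{j-1}=\{u:u\leadsto_jv\text{ for some }v\in T_j\}$.

Put $Y_j=V\setminus Z_j$. Step 1 needs one maximum flow with unit vertex capacities and one search of the residual graph. The algorithm therefore runs in polynomial time.

**Theorem 2.** *Under Assumption 1, for every schedule $r$ and almost all weights,*
$$\Theta_r=\mathbb R^{Y_0}.$$
*In particular, the network is structurally $r$-controllable if and only if $Z_0=\emptyset$.*

The set $Z_j$ consists of the nodes that must be zero at time $t_j$ in the controller's plan before $h_{j+1}$ is announced. Values at the other nodes can be corrected afterwards.

**Example 1.** Take the three-node example of [6] and add self-loops. Subsystems 1 and 3 have an input at node 1 and the edge $1\to2$. Subsystem 2 has the edge $2\to3$ and no input.

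With preview 1, we get $T_3=Z_2=\{3\}$. The path $(2,1)\to(3,2)$ then gives $T_2=\emptyset$. So the network is structurally controllable, although no two consecutive subsystems are. With preview 0, we get $T_2=\{3\}$, $Z_1=\{2,3\}$ and $Z_0=\{3\}$, so $\Theta_r=\mathbb R^{\{1,2\}}$.

### 5.2 Eigenvectors and generic ranks

Consider one pattern with free diagonal, and drop the subsystem index. Let $\mathcal N$ be a small open ball around $\operatorname{diag}(2,4,\dots,2^n)$ in the space of its realizations. On $\mathcal N$ we can write
$$A=W\operatorname{diag}(\lambda_1,\dots,\lambda_n)W^{-1},$$
where $W$ and the $\lambda_v$ are real-analytic, $W(v,v)=1$, and $\lambda_v$ is close to $2^v$. The sums $\lambda(M)=\sum_{v\in M}\lambda_v$, for $M\subseteq V$, are then distinct. Let $W_c$ denote column $c$ of $W$.

**Lemma 2.** *If $J\leadsto K$, then $\det W[K,J]$ and $\det W^{-1}[K,J]$ are nonzero for almost all $A\in\mathcal N$.*

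**Proof.** It suffices to show that neither determinant vanishes identically. Among all families of paths that join $J$ bijectively to $K$, not necessarily disjointly, choose one of least total length. Its edges contain no directed cycle. Otherwise we could subtract the cycle from the associated integer flow and decompose the remainder into a shorter family.

Set all other off-diagonal weights to zero, and work in the resulting acyclic graph. Now $\lambda_v=A(v,v)$, and the eigenvector equation gives
$$W(v,u)=\sum_{P:\,u\to v}w(P)\prod_{z\in P,\ z\ne u}\frac1{\lambda_u-\lambda_z}, \tag{6}$$
where the sum is over the paths from $u$ to $v$.

We use induction on $|J|$ within this graph. Choose $u\in J$ that is not reachable from any other node of $J$. The variable $\lambda_u$ occurs only in column $u$ of $W[K,J]$.

Let $v\ne u$ be reachable from $u$. As a function of $\lambda_u$, the entry (6) has a pole at $\lambda_v$, because distinct paths have distinct weight monomials. Its other poles correspond to proper ancestors of $v$. Also $W(u,u)=1$. Ordering the nodes topologically, we see that the nonzero entries of column $u$ are linearly independent over the rational functions in the remaining variables.

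Expand the determinant along column $u$. If $u$ is joined to $\pi(u)\in K$, then $W(\pi(u),u)\neq0$, and its cofactor is nonzero by induction. Hence $\det W[K,J]\not\equiv0$.

In the acyclic graph, $W$ is unit triangular up to reordering. Thus $(W^{-1})^{\mathsf T}$ is the normalized eigenvector matrix of $A^{\mathsf T}$. The same argument in the reversed graph proves the second assertion. ∎

Call $K\subseteq V$ *free* for a subspace $X\subseteq\mathbb R^n$ if the coordinate projection $X\to\mathbb R^K$ is onto. Note that $K$ is free for $X+\mathbb R^S$ exactly when $K\setminus S$ is free for $X$.

The next proof separates the terms of a Cauchy–Binet expansion by diagonal scaling, a standard device in matroid intersection [16].

**Lemma 3.** *Let $A\in\mathcal N$ satisfy all the conclusions of Lemma 2. Let $J$ be free for $X$, and let $J\leadsto K$. For almost all diagonal matrices $D$ and almost all $h$:*

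*(a) $K$ is free for $e^{Ah}DX$;*

*(b) if $z\notin K$ and $c\leadsto z$, then $K\cup\{z\}$ is free for $e^{Ah}DX+\mathbb RW_c$.*

**Proof.** Choose a matrix $F$ with $|J|$ columns, all in $X$, such that $\det F[J,:]\ne0$. For $|M|=|J|$, put
$$f_M(D)=\det(W^{-1}DF)[M,:]=\sum_{J'}\det W^{-1}[M,J']\,\det F[J',:]\prod_{u\in J'}D_{uu}.$$
If $J\leadsto M$, the term $J'=J$ shows that $f_M$ is a nonzero polynomial. The Cauchy–Binet formula also gives
$$\det(e^{Ah}DF)[K,:]=\sum_M\det W[K,M]\,f_M(D)\,e^{h\lambda(M)},$$
$$\det[e^{Ah}DF,\,W_c][K\cup\{z\},:]=\sum_{M\not\ni c}\pm\det W[K\cup\{z\},M\cup\{c\}]\,f_M(D)\,e^{h\lambda(M)}.$$
The exponents are distinct, so one nonzero term suffices in each sum.

For (a), take $M=K$. For (b), take $M=K$ if $c\notin K$; then $M\cup\{c\}\leadsto K\cup\{z\}$. If $c\in K$, take $M=(K\setminus\{c\})\cup\{z\}$. Then $J\leadsto M$ by transitivity, and $M\cup\{c\}=K\cup\{z\}$. ∎

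Part (a) gives an auxiliary rank formula for known durations, analogous to the discrete-time theorem of [4]. Part (b) is what we need for unknown durations.

**Lemma 4.** *Given $S_0,\dots,S_j\subseteq V$, put $X_0=\mathbb R^{S_0}$ and $X_i=e^{A_ih_i}X_{i-1}+\mathbb R^{S_i}$. Under Assumption 1, for almost all weights and durations, $K$ is free for $X_j$ if and only if $H$ has $|K|$ disjoint paths from $\bigcup_i(S_i\times\{i\})$ to $K\times\{j\}$.*

**Proof.** We use induction on $j$, the case $j=0$ being clear. Put $K'=K\setminus S_j$. The paths exist exactly when some set $J$ can be linked in this way to layer $j-1$ and satisfies $J\leadsto_jK'$.

Suppose that $K'$ is free for $e^{A_jh_j}X_{j-1}$. By Cauchy–Binet, some $J$ is free for $X_{j-1}$ and has $\det e^{A_jh_j}[K',J]\ne0$. The entry $(v,u)$ of the exponential vanishes unless $u\leadsto_jv$. Hence $J\leadsto_jK'$, and the paths exist by induction.

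Conversely, suppose that such a linkable $J$ exists. It is generically free for $X_{j-1}$. Replacing each $A_i$ with $i<j$ by $DA_iD^{-1}$ preserves the patterns and replaces $X_{j-1}$ by $DX_{j-1}$. By Lemma 3(a), $K$ is therefore free for $X_j$ at one parameter value, and hence at almost all. ∎

### 5.3 The effect of one unknown duration

**Lemma 5.** *Suppose Assumption 1 holds. Fix $j$ and put $a=r(j)$. For almost all weights and $h_{<j}$, the following holds for every $y\in\mathbb R^n$. If $y\in\Omega_{a,j-1}+\mathbb R^{Y_{j-1}}$, then*
$$e^{A_jh_j}y\in\Omega_{a,j}+\mathbb R^{Y_j} \tag{7}$$
*for almost all $h_j$. Otherwise (7) fails for almost all $h_j$.*

**Proof.** Write $A=A_j$ and $h=h_j$. Let $\Xi$ be the space of rows that are supported in $Z_j$ and annihilate $\Omega_{a,j}$. Then (7) says that $\xi e^{Ah}y=0$ for all $\xi\in\Xi$.

*Step 1: the support of $\Xi$.* The elements of $\Xi$ are the linear dependencies among the coordinates in $Z_j$, regarded as functionals on $\Omega_{a,j}$. A functional occurs in some dependency exactly when some maximal independent subfamily omits it. By Lemma 4, the union of the supports of the rows in $\Xi$ is therefore generically $T_j$.

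For $\xi\in\Xi$, it follows that every row $\xi A^k$ is supported in $Z_{j-1}$. So is $\xi e^{Ah}$, which also annihilates $\Omega_{a,j-1}$. This proves the first assertion. For the second, we may assume $Z_{j-1}\ne\emptyset$.

*Step 2: a cyclic row.* We claim that, for almost all weights and durations, there is $\xi\in\Xi$ such that
$$\operatorname{span}\{\xi,\xi A,\dots,\xi A^{n-1}\}=\{\text{rows supported in }Z_{j-1}\}. \tag{8}$$

First restrict $A$ to $\mathcal N$. Given $c\in Z_{j-1}$, choose $z\in T_j$ with $c\leadsto_jz$. Choose a maximum $[a,j]$-linkable set $K\subseteq Z_j$ that omits $z$. By maximality, $z\notin U_j$. Some $[a,j-1]$-linkable set $J$ satisfies $J\leadsto_jK\setminus U_j$.

Apply Lemma 3(b) to $J$ and $K\setminus U_j$, absorbing $D$ into the earlier subsystems as in Lemma 4. It shows that $K\cup\{z\}$ is generically free for $\Omega_{a,j}+\mathbb RW_c$. By the maximality of $K$, this set is generically not free for $\Omega_{a,j}$. Hence some $\xi\in\Xi$ has $\xi W_c\ne0$.

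A generic row of $\Xi$ therefore has $\xi W_c\ne0$ for all $c\in Z_{j-1}$ at once. Since the eigenvalues are distinct, the left side of (8) then has dimension at least $|Z_{j-1}|$. Step 1 gives equality.

To remove the restriction to $\mathcal N$, use Cramer's rule to choose rows $\xi_1,\dots,\xi_q$ that are analytic in all weights and durations and span $\Xi$ almost everywhere. For $\xi=\sum_k\theta_k\xi_k$, the dimension bound just proved is the nonvanishing of an analytic function of $\theta$, the weights and the durations. That function is not identically zero, which proves the claim.

*Step 3: varying the modes independently.* For almost all weights, the complex eigenvalues of $A$ have distinct subset sums. Indeed, the product of the squared differences of these sums is symmetric in the eigenvalues. It is thus a polynomial in the weights, and it is nonzero on $\mathcal N$.

Fix such weights and $h_{<j}$ for which Step 2 applies for almost all $h$. Suppose that (7) holds on a set of $h$ of positive measure. Diagonalize $A=W\operatorname{diag}(\lambda)W^{-1}$ over $\mathbb C$, let $F$ be a basis matrix of $\Omega_{a,j-1}$, and define
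$$E(\tau)=\big(W\operatorname{diag}(\tau)W^{-1}\big)[Z_j\setminus U_j,:],\qquad\tau\in\mathbb C^n.$$
With $\tau(h)=(e^{\lambda_1h},\dots,e^{\lambda_nh})$, condition (7) reads $E(\tau(h))y\in\operatorname{Im}E(\tau(h))F$.

Let $\rho$ be the maximum rank of $E(\tau(h))F$ over real $h$. By Cauchy–Binet, each minor of order $\rho+1$ of $E(\tau)[F,y]$ has the form $\sum_Mc_M\prod_{v\in M}\tau_v$. At $\tau(h)$ it equals $\sum_Mc_Me^{h\lambda(M)}$, and this vanishes on a set of positive measure. The exponents are distinct, so all $c_M$ are zero. Therefore
$$\operatorname{rank}E(\tau)[F,y]\le\rho\qquad\text{for every }\tau\in\mathbb C^n. \tag{9}$$

Choose $h^0$ at which the rank $\rho$ is attained and a row $\xi$ as in (8) exists. Put $\tau^0=\tau(h^0)$. Near $\tau^0$ the rank of $E(\tau)F$ is at least $\rho$. So by (9), $E(\tau)y\in\operatorname{Im}E(\tau)F$ for all $\tau$ near $\tau^0$.

The row $\xi$ is supported in $Z_j\setminus U_j$, so we may form $\xi E(\tau)$, and $\xi E(\tau^0)F=0$. As $\tau$ varies, $W\operatorname{diag}(\tau)W^{-1}$ runs through all polynomials in $A$.

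Let $\eta$ be any row that annihilates $\Omega_{a,j-1}+\mathbb R^{Y_{j-1}}$. It is supported in $Z_{j-1}$, so (8) gives $\eta=\xi E(\tau^1)$ for some $\tau^1$. Since $E$ is linear, $\xi E(\tau^0+\epsilon\tau^1)F=0$ for all $\epsilon$. For small $\epsilon$ this implies $\xi E(\tau^0+\epsilon\tau^1)y=0$. Subtracting the case $\epsilon=0$ gives $\eta y=0$. As $\eta$ was arbitrary, $y\in\Omega_{a,j-1}+\mathbb R^{Y_{j-1}}$. ∎

### 5.4 Proof of the characterization and its consequences

**Proof of Theorem 2.** Fix generic weights and an initial state $x_0$. Let $\mathcal P_j$ be the following statement: there are Borel inputs $w_i(h_{\le\min\{\kappa(i),j\}})$, for $i\le j$, that give $x_j\in\mathbb R^{Y_j}$ for almost all $h_{\le j}$.

The statement $\mathcal P_N$ says that $x_0\in\Theta_r$, and $\mathcal P_0$ says that $x_0\in\mathbb R^{Y_0}$. We show that $\mathcal P_j$ and $\mathcal P_{j-1}$ are equivalent.

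Put $a=r(j)$. For $i<a$ we have $\kappa(i)<j$. These early inputs have the same information in both statements, and they do not know $h_j$. For $i\ge a$ we have $\kappa(i)\ge j$, so the remaining inputs know every duration that occurs in the statement concerned.

Let $y(h_{<j})$ be the state at time $t_{j-1}$ produced by $x_0$ and the early inputs alone. Then:

- $\mathcal P_j$ holds exactly when the early inputs can be chosen so that (7) holds almost everywhere;
- $\mathcal P_{j-1}$ holds exactly when they can be chosen so that $y\in\Omega_{a,j-1}+\mathbb R^{Y_{j-1}}$ almost everywhere.

In both cases the remaining inputs can be selected measurably with a pseudoinverse. By Lemma 5 and Fubini's theorem, the two conditions are equivalent. ∎

**Corollary 1.** *Under Assumption 1 and for almost all weights, every $x_0\in\Theta_r$ has a successful strategy in which $w_i$ depends only on $x_0$, the schedule, the patterns, and the weights and durations of subsystems $1,\dots,\kappa(i)$.*

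**Proof.** Maintain a plan of inputs, initially zero, and process $j=1,\dots,N$ in order. When $h_j$ is announced, the predicted state $x_{j-1}$ lies in $\mathbb R^{Y_{j-1}}$. By (7), a correction to $w_{r(j)},\dots,w_j$ puts the predicted $x_j$ in $\mathbb R^{Y_j}$. None of these inputs has been applied yet, and the correction uses numerical data only from subsystems $1,\dots,j$. At the end, $x_N\in\mathbb R^{Y_N}=\{0\}$. ∎

So a receding-horizon controller with terminal subspaces $\mathbb R^{Y_j}$ achieves everything that any strategy can. As long as $h_j$ is unknown, knowing the weights of subsystem $j$ does not enlarge the controllable subspace.

**Corollary 2.** *Under Assumption 1, the network is structurally controllable with preview $0$ if and only if there is no sequence $v_0\leadsto_1v_1\leadsto_2\cdots\leadsto_Nv_N$ with $v_i\notin U_i$ for all $i\ge1$.*

**Proof.** When $r(j)=j$, Algorithm 1 gives $T_j=Z_j\setminus U_j$. Thus $Z_0$ is the set of starting nodes of such sequences. ∎

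## 6. Application to the length of the preview

With full preview, the reachable subspaces of successive subsystems accumulate over time. This is the mechanism behind the gain in controllability found in [1]. Some networks keep it under a short preview. For example, if an actuated center is joined to one new leaf in each subsystem, Corollary 2 shows that preview $0$ suffices. We now show that this accumulation is lost in networks that mix well.

**Definition 5.** Let $p,b$ be positive integers and let $0<\varepsilon<1/2$. The network is *$(p,b,\varepsilon)$-mixing* if, for every $S\subseteq V$ with $\varepsilon n\le|S|\le(1-\varepsilon)n$, the union of any $p$ consecutive digraphs $G_i$ contains $b$ vertex-disjoint edges from $S$ to $V\setminus S$.

**Theorem 3.** *Suppose Assumption 1 holds and the network is $(p,b,\varepsilon)$-mixing. Put $s=p\lceil4n/b\rceil$. If the network is structurally controllable with preview $L$, then some block of at most $L+s$ consecutive subsystems has generic reachable dimension at least $(1-2\varepsilon)n$. In particular, if also $|U_i|\le m$ for all $i$, then*
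$$L\ge\frac{(1-2\varepsilon)n}{m}-s,$$
*whatever the horizon $N$.*

**Proof.** By Theorem 2, $Z_0=\emptyset$. Let $j\ge1$ be the smallest index with $|Z_j|\ge(1-\varepsilon)n$. Then $|Y_j|\le\varepsilon n$, while $|Y_i|>\varepsilon n$ for $i<j$.

Put $i_0=\max\{0,j-s\}$ and $a=r(i_0+1)$. The block $a,\dots,j$ has at most $L+s$ subsystems. Let $d$ be the generic dimension of $\Omega_{a,j}$, and suppose that $d<(1-2\varepsilon)n$.

For $i_0<i\le j$, Lemma 5 generically gives
$$e^{A_ih_i}\mathbb R^{Y_{i-1}}\subseteq\Omega_{a,i}+\mathbb R^{Y_i}.$$
Hence, for $i_0\le i\le j$, the free dynamics carries $\mathbb R^{Y_i}$ from time $t_i$ into $\Omega_{a,j}+\mathbb R^{Y_j}$ at time $t_j$. The projection of the latter space onto $\mathbb R^{Z_j}$ has dimension at most $d$. By Lemma 4 and Menger's theorem, a set $\mathcal K$ of at most $d$ vertices of $H$ meets every path from $\bigcup_{i=i_0}^j(Y_i\times\{i\})$ to $Z_j\times\{j\}$.

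If $i_0=0$, then $Y_0=V$, and the paths that stay at one node give $d\ge|Z_j|$, a contradiction. So $j-i_0=s$.

Let $Q_i$ consist of the nodes $v$ such that $(v,i)$ can be reached from these sources by a path avoiding $\mathcal K$. Put $S_i=Q_i\cup\{v:(v,i)\in\mathcal K\}$, so that $Y_i\subseteq S_i$. Following the path that stays at $v$ shows that every $v\in S_i$ either lies in $Y_j$ or has a copy in $\mathcal K$. Consequently,
$$\varepsilon n<|S_i|\le\varepsilon n+d<(1-\varepsilon)n\qquad(i_0\le i<j).$$

For $i_0\le i\le j-p$, subsystems $i+1,\dots,i+p$ thus contain $b$ disjoint edges leaving $S_i$. Let $u\to v$ be one of them. If neither endpoint has a copy in $\mathcal K$ in layers $i,\dots,i+p$, then $v\in Q_{i+p}\setminus Q_i$. Also, a node of $Q_i$ remains in $Q_{i+p}$ unless it has a copy in $\mathcal K$ in layers $i+1,\dots,i+p$. Writing $k[i,i']$ for the number of vertices of $\mathcal K$ in layers $i,\dots,i'$, we obtain
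$$|Q_{i+p}|-|Q_i|\ge b-k[i,i+p]-k[i+1,i+p]. \tag{10}$$
Summing over $i=i_0,i_0+p,\dots,j-p$ gives
$$n\ge\lceil4n/b\rceil b-3d>n,$$
a contradiction. The last assertion follows from $d\le m(L+s)$. ∎

The conclusion is close to a sufficient condition. If some block of at most $L+1$ consecutive subsystems is structurally controllable with full preview, then preview $L$ suffices: wait for that block and steer to the origin within it. For a mixing network, this obvious condition is also necessary, up to $s$ further subsystems and $2\varepsilon n$ dimensions. For expanders, where $b$ is proportional to $n$, the extra length is $s=O(p)$.

**Example 2.** Split the edges of the square grid on $n$ nodes into four matchings, and activate them in rotation. Give every active edge independent weights in its two directions, give every node a self-loop, and actuate one fixed node throughout. Then $|U_i|\le2$.

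Every set $S$ with $\varepsilon n\le|S|\le(1-\varepsilon)n$ has at least $\sqrt{\varepsilon n}$ boundary edges [17], and one matching contains at least a quarter of them. With $\varepsilon=n^{-1/3}$, Theorem 3 shows that structural controllability requires
$$L\ge n/2-O(n^{2/3}),$$
however large $N$ is.

On the other hand, $16n+1$ subsystems suffice with full preview. Suppose that fewer than $n$ vertices of $H$ separated the input sources from the last layer, and define $Q_i$ as above. No $Q_i$ could equal $V$. Since the grid is connected, (10) would then hold with $p=4$ and $b=1$ for $i\geq1$. Summing over $4n$ periods gives the same contradiction as before. Thus $V$ is linkable and $Z_0=\emptyset$.

For every $N\ge16n+1$, the least sufficient preview therefore lies between $n/2-O(n^{2/3})$ and $16n$.

## 7. Conclusion

We have studied steering to the origin in temporal continuous-time networks whose durations are announced progressively. With independent generic weights and self-loops at all nodes, a backward sweep of maximum flows gives the controllable subspace for every schedule, and a receding-horizon controller attains it. For unrestricted patterns, the verification problem is PSPACE-complete. In mixing networks with self-loops, the preview must cover a block that reaches nearly the full dimension by itself, up to a mixing time.

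Several cases remain open. The graph criterion uses the independence of the weights, so it does not cover symmetric weights or modes that recur with identical weights. The hardness proof lets $L$ grow, and does not settle the complexity for fixed $L$. Finally, a controller that does not know even the current duration is subject to all our necessary conditions, but we have not characterized its controllable subspace.

## Appendix A. Proof of Lemma 1

We may assume that the formula is in prenex form, with a 3-CNF matrix having $c\ge1$ clauses. Represent the literals $y$ and $\neg y$ by $y$ and $1-y$, and put
$$f=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big).$$
We use the operators
$$\Sigma_y\varphi=\varphi|_{y=0}+\varphi|_{y=1},\qquad\Pi_y\varphi=\varphi|_{y=0}\,\varphi|_{y=1},\qquad\Lambda_y\varphi=(1-y)\varphi|_{y=0}+y\,\varphi|_{y=1}.$$
Eliminate the quantifiers from the inside out, using $\Sigma$ for $\exists$ and $\Pi$ for $\forall$. Before each elimination, apply $\Lambda$ to every remaining variable.

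This gives polynomials $f_T=f$ and $f_{t-1}=O_tf_t$, where each $O_t$ is one of the operators and $T$ is polynomially bounded. Each $f_t$ has degree at most $d=3c$ in each variable. At Boolean points it is nonnegative, and it is positive exactly when the corresponding subformula is true. So the constant $f_0$ is nonzero exactly when the formula is true.

The game has $m=2T$ coins and variables $\alpha_t,\beta_t$ of stage $2t$, except that $\beta_0=u_*$. It also uses points $p_t$ whose coordinates are among $g_1,\dots,g_{2t}$, with $p_0$ empty. Call the identity
$$\beta_t=f_t(p_t)\,\alpha_t$$
*claim $t$*. Only claim $T$ is imposed as an equation.

In round $t$, let $O_t$ act on $y$. Let $\varphi(y)$ be $f_t$ with its other arguments taken from $p_{t-1}$. At stage $2t-2$, introduce a variable $\alpha'$ and the coefficients of two polynomials $P,Q$ of degree at most $d$. Impose:

- for $\Sigma_y$, the equation $\beta_{t-1}=P(0)+P(1)$;
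- for $\Pi_y$, the equations $\alpha'=P(0)$ and $\beta_{t-1}=Q(1)$;
- for $\Lambda_y$, the equation $\beta_{t-1}=(1-\bar y)P(0)+\bar yP(1)$, where $\bar y$ is the $y$-coordinate of $p_{t-1}$.

With $g=g_{2t-1}$ and $g'=g_{2t}$, also impose
$$\alpha_t=\alpha_{t-1}+g'\alpha',\qquad\beta_t=P(g)+g'Q(g).$$
Obtain $p_t$ from $p_{t-1}$ by setting the $y$-coordinate to $g$. Then
$$\beta_t-f_t(p_t)\alpha_t=(P-\alpha_{t-1}\varphi)(g)+g'\,(Q-\alpha'\varphi)(g).$$
The coefficients of the two polynomials on the right do not depend on $g$ or $g'$. So claim $t$ holds almost everywhere if and only if $P=\alpha_{t-1}\varphi$ and $Q=\alpha'\varphi$ almost everywhere.

With these values of $P$ and $Q$, the equations of round $t$ imply claim $t-1$. Conversely, if claim $t-1$ holds, these values together with $\alpha'=\alpha_{t-1}\varphi(0)$ satisfy the equations of round $t$. Hence the game is won exactly when $u_*=f_0\alpha_0$ is solvable, that is, when $f_0\ne0$.

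Finally, all equations split into polynomially many sums and products, using auxiliary variables of stage $m$. Negations and copies come from two-term sums. Polynomials in a coin are evaluated by Horner's rule, and claim $T$ is evaluated by applying one factor of $f$ at a time. ∎

## Appendix B. Membership in PSPACE

By (4), it suffices to compute the generic ranks of two matrices of exponential size. Their entries are analytic in polynomially many variables, namely the grid values and, in the structural problem, the weights. The generic rank of such a real matrix $M$ is the largest $k$ for which the sum $\chi_k$ of its squared minors of order $k$ is not identically zero. Up to sign, the $\chi_k$ are the coefficients of the characteristic polynomial of $MM^{\mathsf T}$.

Each $\chi_k$ is a polynomial, of at most exponential degree $e$, in the weights and the entries of the matrices $\exp(-A_j\hat h_{jl})$. For fixed weights, the monomials of degree at most $e$ in the entries of one such matrix span a space of functions of $\hat h_{jl}$. This space is closed under differentiation and has dimension at most $R=(e+1)^{n^2}$. Its members satisfy a linear differential equation with constant coefficients of order at most $R$, so they are determined by their first $R$ Taylor coefficients.

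Applying this to each grid variable, $\chi_k$ vanishes identically exactly when all its Taylor coefficients of order less than $R$ in each grid variable vanish. These coefficients do not change if the exponential series are truncated at order $R$.

The number $R$ is singly exponential. We have thus reduced the problem to computing the characteristic polynomial of a polynomial matrix whose dense description, and that of the result, has singly exponential size. This can be done by uniform circuits of depth polylogarithmic in that size [18, 19], and hence in polynomial space [20]. ∎

## References

[1] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, The fundamental advantages of temporal networks, Science 358 (2017) 1042–1046.

[2] C. T. Lin, Structural controllability, IEEE Transactions on Automatic Control 19 (1974) 201–208.

[3] Y.-Y. Liu, J.-J. Slotine, A.-L. Barabási, Controllability of complex networks, Nature 473 (2011) 167–173.

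[4] M. Pósfai, P. Hövel, Structural controllability of temporal networks, New Journal of Physics 16 (2014) 123055.

[5] B. Hou, X. Li, G. Chen, Structural controllability of temporally switching networks, IEEE Transactions on Circuits and Systems I 63 (2016) 1771–1781.

[6] Y. Zhang, Y. Xia, L. Wang, On the reachability and controllability of temporal continuous-time linear networks: a generic analysis, arXiv preprint, February 2023.

[7] P. De Lellis, A. Di Meglio, F. Garofalo, F. Lo Iudice, The inherent uncertainty of temporal networks is a true challenge for control, Scientific Reports 11 (2021).

[8] D. Goreac, M. Martinez, Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes, Mathematics of Control, Signals, and Systems 27 (2015).

[9] T. Diallo, D. Goreac, Controllability metrics on networks with linear decision process-type interactions and multiplicative noise, arXiv:1510.03157.

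[10] R. M. Jungers, A. D'Innocenzo, M. D. Di Benedetto, Modeling, analysis and design of linear systems with switching delays, arXiv:1401.1673.

[11] N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, PLoS ONE 7 (2012) e38398.

[12] A. Shamir, IP = PSPACE, Journal of the ACM 39 (1992) 869–877.

[13] A. Shen, IP = PSPACE: simplified proof, Journal of the ACM 39 (1992) 878–880.

[14] The complexity of causal distance between randomized computations, arXiv:2612.12708, 2026.

[15] M. Ding, R. Kyng, M. Probst Gutenberg, P. Zhang, Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets, in: Proceedings of ICALP, 2022.

[16] K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2009.

[17] B. Bollobás, I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11 (1991) 299–314.

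[18] S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, Information Processing Letters 18 (1984) 147–150.

[19] A. Borodin, S. Cook, N. Pippenger, Parallel computation for well-endowed rings and space-bounded probabilistic machines, Information and Control 58 (1983) 113–136.

[20] A. Borodin, On relating time and space to size and depth, SIAM Journal on Computing 6 (1977) 733–744.
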